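# Pairwise Fits Attain Full-Likelihood Efficiency in Multivariate Mixed Models with Many Diverse Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate mixed models for many responses are usually fitted two responses at a time, and it is accepted that this costs efficiency. We show that the cost can vanish as the number of responses $K$ grows. We consider binary and ordinal responses with a logit, probit or complementary log-log link, at least three occasions per individual, regularity and rank conditions, and a random effects covariance matrix that is fitted without structure. Suppose the true random effects consist of common factors, possibly infinitely many, and independent specific parts. Suppose also that the responses are diverse, meaning that their intercepts, loadings and specific covariances accumulate throughout a box. Then the best estimator built from bivariate margins attains, as $K\to\infty$, the Cramér–Rao bound of the full likelihood for any given finite set of fixed effects. Trivariate margins do so for any given finite set of parameters. Neither order can be lowered in general, and without diversity every fixed order can fail. Under a uniform identifiability condition, we construct an estimator from bivariate fits alone that attains the bound as $n,K\to\infty$ with $\log K=o(n^{1/2})$. If the nonzero coefficients are bounded away from zero, it has the full-likelihood oracle property after selection. The usual pairwise likelihood can be arbitrarily inefficient in the same setting. The results are limits, and no rate in $K$ is given.

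**Keywords:** composite likelihood, efficiency, limited information, multivariate longitudinal data, oracle property, pairwise fitting

## 1 Introduction

Longitudinal surveys often record many responses on each individual, such as the items of a health questionnaire. A multivariate generalized linear mixed model (GLMM) links the responses through correlated random effects, so that each can inform the estimation of the others. Its likelihood involves an integral whose dimension grows with the number of responses $K$. Fieuws and Verbeke (2006) therefore proposed fitting every bivariate model and averaging the estimates, and Vasdekis et al. (2014) considered weighted averages. Hui, Müller and Welsh (2017) combined the bivariate fits with a penalty to obtain the APLES estimator. Their oracle property compares APLES with the pairwise likelihood estimator under the true model, and they leave the efficiency of the weighting open.

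A more basic question lies behind this. How much of the information in the full likelihood can be recovered from bivariate margins at all? One might expect less and less as $K$ grows, since $O(K^2)$ small tables replace one table with exponentially many cells.

The exact results that we know concern special families. Composite likelihood is fully efficient in certain exponential families (Mardia et al., 2009; Kenne Pagui et al., 2015), and Cox and Reid (2004) give examples where pairwise likelihood deteriorates with dimension. Optimal weighting of given component scores is well developed (Lindsay, 1988; Lindsay et al., 2011; Huang and Ferrari, 2017), as is estimation from low-order margins in psychometrics (Maydeu-Olivares and Joe, 2005). Simulations there often find little difference from maximum likelihood (Forero and Maydeu-Olivares, 2009).

Three recent results are related. Cui and Xu (2026) establish oracle efficiency in high-dimensional latent variable models, using the marginal likelihood of all the responses. Balanov et al. (2026) study the efficiency of moment estimators at low signal-to-noise ratio. Chandrasekaran et al. (2026) approximate functions of weakly dependent variables by polynomials, with an error that vanishes as the degree grows. To our knowledge, no earlier result gives full efficiency at order two in a non-Gaussian mixed model.

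In this article we show that, when the responses share common factors and differ sufficiently from each other, the pairs recover everything in the limit. The reason is that averages over many partners can reproduce nonlinear functions of the factors. A function of one response and of all the others can then be replaced by a sum over pairs. The difficulty is that every partner brings unknown parameters, including its covariances with all the other responses, and these might absorb the gain. We rule this out by a rigidity result: the relevant perturbations of the latent distribution stay inside the full model as soon as they stay inside the bivariate ones.

Our contributions, under the conditions of Section 4, are as follows: 1) We prove that bivariate margins are asymptotically efficient for fixed effects, and trivariate margins for any given parameter. 2) We construct an estimator from bivariate fits that attains the bound without knowing the factors or their number, and that remains valid without a factor structure. 3) We show that it has the oracle property of the full likelihood. 4) We show that the orders two and three are minimal, that diversity cannot be dropped, and that the usual pairwise estimators can be arbitrarily inefficient.

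## 2 Multivariate GLMMs

We observe $n$ independent and identically distributed individuals and suppress the index for individuals. An individual has $m$ occasions and covariates $x=(X,Z)$, whose rows $x_j$ and $z_j\in\mathbb R^d$ have first entry one. Response $k$ is a vector $y_k=(y_{1k},\dots,y_{mk})$ of ordinal variables with a fixed finite number of levels. Given the random effects, these variables are independent with

$$P(y_{jk}>c\mid b,x)=F(x_j^T\beta_k+z_j^Tb_k-\nu_{kc}),\qquad 0=\nu_{k1}<\nu_{k2}<\cdots .$$

Here $F$ is the logistic, normal or complementary log-log distribution function. The vector $(b_1,\dots,b_K)$ is $\mathcal N(0,\Sigma)$ and independent of $x$. All blocks $\Sigma_{kl}$ are free parameters. We regard the $K$ responses as the first $K$ of an infinite sequence.

Each response has an *active set* of covariates, which contains the intercept $\alpha_k$ and all nonzero coefficients. The other coefficients are fixed at zero. Taking every covariate to be active gives the saturated model, and taking the smallest sets gives the oracle model. Let $\theta_k$ collect the active coefficients and cutoffs, and let $\Psi$ collect the $\theta_k$ and $\Sigma$. We write $p_k(a\mid b_k)$ for the conditional probability that $y_k=a$, and $\|\cdot\|$ for the $L^2$ norm.

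A *score* is the derivative $S_{\dot\Psi}$ of the log-likelihood in a direction $\dot\Psi$. An *influence function* for $\tau=c^T\Psi$ is a square integrable $g(y_1,\dots,y_K,x)$ such that

$$E(g\mid x)=0,\qquad E(gS_{\dot\Psi})=c^T\dot\Psi\quad\text{for all }\dot\Psi .$$

It has *order $q$* if it is a sum of terms, each depending on $x$ and at most $q$ responses. Weighted pairwise likelihood and weighted averages of bivariate fits have order two.

Let $V_q(K)$ be the infimum of $\|g\|^2$ over influence functions of order $q$. Let $V(K)$ be the infimum over all influence functions. This is the Cramér–Rao bound, which is the asymptotic variance of maximum likelihood for fixed $K$. It is attained by a score $\psi_K$, and every influence function satisfies

$$\|g\|^2=V(K)+\|g-\psi_K\|^2 \tag{1}$$

(Bickel et al., 1993). Both $V_q(K)$ and $V(K)$ are nonincreasing in $K$.

## 3 Fixed Effects Estimation using Corrected Pairwise Fits

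A bivariate fit yields residuals as well as estimates. The residuals are asymptotically uncorrelated with the estimates from the same fit, but not with those from other fits. They can therefore serve as control variates.

Let $\chi_1,\chi_2,\dots$ be functions of $x$, bounded by one, with dense span in $L^2$. For a pair of responses $(l,l')$, a cell $(a,a')$ and $j\le J_n$, define

$$U=\chi_j(x)\{1(y_l=a,y_{l'}=a')-P(y_l=a,y_{l'}=a'\mid x)\}.$$

Let $s$ and $\mathcal I$ be the score vector and information matrix of that pair, and put

$$G=U-E(Us^T)\,\mathcal I^{-1}s .$$

This is the influence function of the mean of $U$ at the bivariate maximum likelihood estimate. We stack these variables into vectors $\mathbf U$ and $\mathbf G$.

Let $\tau$ be an active coefficient of response $k$. Its pairwise fitting estimate is the average of its $K-1$ bivariate estimates. We denote the influence function of this average by $\bar\psi$.

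**Definition 1.** *Split the individuals into two halves. In half $t=1,2$, fit every bivariate model. Compute the pairwise fitting estimate $\tilde\tau_t$, the mean $\bar{\mathbf U}_t$ of the fitted residuals, and plug-in estimates $\hat\psi_i$ and $\hat{\mathbf G}_i$ of $\bar\psi$ and $\mathbf G$ for each individual. Let $\hat w_t$ minimize the average of $(\hat\psi_i-w^T\hat{\mathbf G}_i)^2$ over half $t$, subject to $\|w\|_1\le B_n$. The corrected pairwise estimator is*

$$\hat\tau=\tfrac12(\tilde\tau_1-\hat w_2^T\bar{\mathbf U}_1)+\tfrac12(\tilde\tau_2-\hat w_1^T\bar{\mathbf U}_2).$$

*Its variance estimate $\hat v$ is the average of the two minima.*

The computation requires integrals of dimension $2d$ and two LASSO regressions. The use of a growing set of moment conditions follows Chamberlain (1987), and the exchange of halves is cross-fitting (Chernozhukov et al., 2018). What is new is that the pairs supply enough moment conditions.

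## 4 Theoretical Properties

We use the following conditions.

**(C1)** The covariates and $m$ are bounded, and $m\ge3$. Almost surely, the matrices $z_jz_{j'}^T+z_{j'}z_j^T$, $j<j'$, span the symmetric $d\times d$ matrices.

**(C2)** The parameters $(\theta_k,\Sigma_{kk})$ lie in a compact subset of the parameter space on which the information matrix of a single response is nonsingular.

**(C3)** We have $b_k=\Lambda_kf+\xi_k$. The vector $f$ has $r\in\{1,2,\dots,\infty\}$ independent standard normal coordinates, and $\Lambda_k$ has square summable entries. The $\xi_k\sim\mathcal N(0,\Delta_k)$ are independent of each other and of $f$, and each $\Delta_k$ is positive definite.

The *type* of a response consists of its active set and $(\theta_k,\Lambda_k,\Delta_k)$, with the Euclidean or $\ell^2$ metric. A *box* is a set of types in which each entry of $(\alpha,\Lambda,\Delta)$ ranges over a closed interval of positive length, with everything else fixed. We require the lengths to be square summable and $\Delta$ to be positive definite throughout.

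**(C4)** There is a box $\Omega$ all of whose points are limit points of the sequence of types.

The spanning condition in (C1) holds for a random intercept, and for a random intercept and slope observed at three distinct times. It implies that $Z$ has rank $d$. Condition (C3) describes the true covariance and is not imposed in fitting. It is a natural form when items come from a large pool. For scalar random effects, every infinite covariance array whose law is invariant under relabelling has this form with $\Delta_k\ge0$, by the Dovbysh–Sudakov theorem (Panchenko, 2010).

Condition (C4) is what we mean by diversity. It holds almost surely when the types are sampled independently from a law whose support contains a box. The box may be arbitrarily small, and it need not contain the response of interest.

### 4.1 Efficiency of Low-Order Margins

For $\omega\in\Omega$, let $y_\omega$ be an auxiliary response of type $\omega$. It shares $f$ and $x$ with the observed responses and is otherwise independent of them. The following rigidity result is the main step.

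**Lemma 1.** *Assume (C1)–(C4). Let $R=h(f,x)+\sum_{k\ge1}R_k(y_k,f,x)$ be square integrable, with $E(h\mid x)=0$ and $E(R_k\mid f,x)=0$. Suppose that $E(R\mid y_k,y_\omega,x)$ is a score of the bivariate model for every $k$ and every $\omega\in\Omega$. Then $E(R\mid y_1,\dots,y_K,x)$ is a score of the full model for every $K$.*

All proofs are in the Supplementary Material below. We now state the main result.

**Theorem 1.** *Assume (C1)–(C4), and let $\tau$ be a fixed nonzero linear function of the parameters of finitely many responses. Then $V(K)$ decreases to a limit $V_\infty>0$, and as $K\to\infty$:*

*(a) If $\tau$ involves only the $\theta_k$ and $\Sigma_{kk}$, then $V_2(K)/V(K)\to1$.*

*(b) In general, $V_3(K)/V(K)\to1$.*

The order does not depend on the number of factors, the strength of the dependence or the accuracy required. Every other parameter, including the whole of $\Sigma$, is treated as unknown in both variances.

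### 4.2 Oracle Property

To let $K$ grow with $n$, we need the bivariate fits to behave uniformly.

**(C5)** The true parameters of all pairs lie in a compact subset of the interior of a compact convex set $\mathcal P$ of bivariate parameters. On $\mathcal P$, the saturated bivariate model is identifiable and has nonsingular information. The bivariate fits maximize over $\mathcal P$, subject to the active sets.

**Theorem 2.** *Assume (C1), (C2) and (C5), and put $L_n=\log(nK)$. Let $K$, $J_n$ and $B_n$ tend to infinity with $J_n\le n$ and $B_n^4L_n^2/n\to0$.*

*(a) Validity: There are constants $v_n$, bounded away from zero and at most $\|\bar\psi\|^2$, such that $(n/v_n)^{1/2}(\hat\tau-\tau)\to\mathcal N(0,1)$ in distribution and $\hat v/v_n\to1$ in probability.*

*(b) Efficiency: If (C3) and (C4) also hold, then $v_n\to V_\infty$.*

*(c) Selection: Suppose the nonzero coefficients other than intercepts are bounded away from zero. Retain the intercepts and those coefficients whose saturated pairwise fitting estimates exceed $(L_n/n)^{1/4}$ in absolute value. Then all $K$ active sets equal those of the oracle model with probability tending to one. Parts (a) and (b), with their conditions and conclusions taken in the oracle model, hold for the estimator computed after selection.*

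Thus the estimator is asymptotically no worse than pairwise fitting, whether or not there is a factor structure. Under (C3) and (C4), it attains the limiting bound of the full likelihood with the true fixed effects structure known. A suitable $B_n$ exists whenever $\log K=o(n^{1/2})$.

## 5 Examples

Two examples show what the correction gains and which parts of Theorem 1 are needed. Both have binary responses, the logit link, $m=3$, a random intercept and one factor.

In *Example A*, a treatment $t=\pm1$ is assigned to each individual with equal probabilities. It is active for response 1 only, and its true coefficient is zero. Response 1 has $(\alpha,\Lambda,\Delta)=(0,\sigma,1)$ with $\sigma\ge1$. The types of the other responses are dense in a fixed small box around $(0,1,1)$.

In *Example B*, there are no covariates other than the intercept, and every response has $(\alpha,\Lambda,\Delta)=(0,1,1)$.

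**Theorem 3.** *Example A satisfies (C1)–(C4), and Example B satisfies (C1)–(C3).*

*(a) For the treatment coefficient in Example A, $V_\infty\le c_1\sigma$. Every average of the bivariate estimates with fixed nonnegative weights has asymptotic variance at least $c_2\sigma^2$, and so does the maximum pairwise likelihood estimator. The positive constants $c_1,c_2$ do not depend on $K$ or $\sigma$.*

*(b) In Example A, $\lim_KV_1(K)>V_\infty$ for the treatment coefficient, and $\lim_KV_2(K)>V_\infty$ for $\Sigma_{12}$.*

*(c) In Example B, $\lim_KV_q(K)>\lim_KV(K)$ for the intercept $\alpha_1$ and every fixed $q$.*

By part (a), the estimator that serves as the benchmark in the composite likelihood oracle property can have arbitrarily low efficiency. The information it misses is nevertheless present in the same bivariate tables.

## 6 Discussion

For fixed effects in a diverse population of responses, the inefficiency of pairwise methods comes, in the limit, entirely from the way the pairs are combined. Integrals of dimension $2d$ suffice for full efficiency, however many factors there are. With identical responses, on the other hand, no fixed order need suffice.

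The results have several limitations. The proof uses analytic continuation and gives no rate in $K$, so many responses may be needed when the box is small or there are many factors. We have not studied finite-sample performance. The target is fixed as $K$ grows, so averages of coefficients over all responses are not covered. Condition (C4) also excludes multifactor designs in which every response loads on just one factor.

## Supplementary Material

### S1 Preliminaries

In Sections S1 and S2, expectations are conditional on $x$. We write $A:B=\operatorname{tr}(A^TB)$. The gradient $\nabla$ is taken in a random effect, and $\partial_1$ is its first component. We use two standard Gaussian facts (Janson, 1997): integration by parts, and the identity that the derivative of $E\varphi(b)$ in the covariance direction $D$ is $\frac12D:E\nabla^2\varphi(b)$.

Let $\omega$ be a type obtained from $\Omega$ by giving $(\alpha,\Lambda,\Delta)$ arbitrary values, with $\Delta$ positive semidefinite. Put $s_j=x_j^T\beta$ and

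$$\varphi_J(b)=\prod_{j\in J}F(s_j+z_j^Tb),\qquad J\subseteq\{1,\dots,m\}.$$

Then $E\varphi_J(b_\omega)$ is the probability that $y_{j\omega}>1$ for all $j\in J$. Define linear maps by

$$\mathcal J_\omega[v,D]_J=E\Big\{\sum_jv_j\frac{\partial\varphi_J}{\partial s_j}(b_\omega)+\tfrac12D:\nabla^2\varphi_J(b_\omega)\Big\},$$

$$\mathcal K_\omega[D]_{a,J}=E\{\nabla p_k(a\mid b_k)^TD\,\nabla\varphi_J(b_\omega)\}.$$

In the first map $D$ is symmetric. This map differentiates the probabilities of $y_\omega$ in the offsets and the variance. The second differentiates the joint probabilities of $(y_k,y_\omega)$ in the cross-covariance. We record four facts.

**(F1) Contrasts.** For $i=2,3$ and a vector $u=(u_J)$, let

$$\ell_i(u)=\sum_{J\subseteq\{1,\dots,i\}}u_J\prod_{j\le i,\ j\notin J}\{-F(s_j)\}.$$

Then $\ell_i(\varphi(b))=\prod_{j\le i}\{F(s_j+z_j^Tb)-F(s_j)\}$. Hence $\ell_i$ annihilates all derivatives of $\varphi$ in $(s,b)$ of order less than $i$ at $b=0$. For $N\ge i$,

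$$\ell_i(\partial_1^N\varphi(0))=N!\sum_{\substack{N_1+\dots+N_i=N\\N_j\ge1}}\ \prod_{j\le i}\frac{F^{(N_j)}(s_j)}{N_j!}.$$

This is positive when $\alpha$ is sufficiently negative. Indeed, for each of the three links, every derivative of $F$ is positive far enough into the left tail. We also use that these derivatives are bounded and that $F'>0$.

**(F2) Injectivity.** The map $\mathcal K_\omega$ is always injective. Summing over cells $a$ with $a_j>1$ and taking $J=\{j'\}$ gives a positive multiple of $z_j^TDz_{j'}$, and $Z$ has rank $d$.

The map $\mathcal J_\omega$ is injective at $\Lambda=\Delta=0$. The analogue of $\ell_2$ for the occasions $j\ne j'$ gives $z_j^TDz_{j'}F'(s_j)F'(s_{j'})$. So a null vector has $D=0$ by (C1), and then $v=0$.

It follows that the bivariate information is nonsingular for every pair of observed responses, and for $(y_k,y_\omega)$ with $\omega\in\Omega$. A vanishing bivariate score has vanishing univariate projections. By (C2) its direction involves only the cross-covariance, and $\mathcal K_\omega$ is injective. The same argument applies to an observed partner.

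**(F3) Continuation.** Let $\rho\in L^2(f)$, let $g$ be bounded and continuous, and let $e_1$ be the first unit vector. Consider

$$(\alpha,\Lambda,\Delta)\mapsto E\{\rho(f)\,g(\alpha e_1+\Lambda f+\xi)\},\qquad \xi\sim\mathcal N(0,\Delta).$$

This function is continuous for positive semidefinite $\Delta$. For positive definite $\Delta$ it is real analytic in any finitely many coordinates. To see this, write it as an integral against the $\mathcal N(\mu,\Delta)$ density, with $\mu=\alpha e_1+\Lambda f$. Under small complex perturbations, that density has modulus at most $C\exp(-c|b-\operatorname{Re}\mu|^2+C|\operatorname{Im}\mu|^2)$. The resulting integrals are locally bounded by the Cauchy–Schwarz inequality, so Fubini's and Morera's theorems apply.

Consequently, a polynomial in finitely many such functions that vanishes on a box vanishes everywhere, including at $\Delta=0$. When $r=\infty$, continue in finitely many coordinates and then use continuity.

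We apply this to Gram determinants. Write $\operatorname{Gr}(\mathcal A,u)$ for the Gram determinant of the columns of $\mathcal A$ together with $u$. It vanishes when $u$ is in the range of $\mathcal A$, and the converse holds when $\mathcal A$ is injective. By (F2) and continuation, $\mathcal J_\omega$ is injective on a dense open subset of $\Omega$, since every nonempty relatively open subset contains a box.

**(F4) Small loadings.** Suppose $\rho\in L^2(f)$ is orthogonal to polynomials of degree less than $N$. At $\Delta=0$ and $\Lambda=\varepsilon e_1\lambda^T$, Taylor's theorem gives

$$E\{\rho\,\varphi_J(b_\omega)\}=\frac{\varepsilon^N}{N!}E\{\rho\,(\lambda^Tf)^N\}\,\partial_1^N\varphi_J(0)+O(\varepsilon^{N+1}).$$

If the lowest nonzero Hermite component of $\rho$ has degree $N$, then $E\{\rho(\lambda^Tf)^N\}\neq0$ for some $\lambda$.

### S2 Proof of Lemma 1

Fix a countable dense set $\Omega_0\subset\Omega$. After discarding a null set of $x$, the assumed score identities hold for all $k$ and $\omega\in\Omega_0$, and all functions of $f$ below are square integrable. The direction of each score does not depend on $x$.

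**Step 1: $h$ is quadratic in $f$.** The univariate projection of a bivariate score is a score. So for $\omega\in\Omega_0$ there are $\dot\beta_\omega$ and $D_\omega$ such that

$$E\{h\,\varphi(b_\omega)\}=\mathcal J_\omega[X\dot\beta_\omega,D_\omega].\tag{2}$$

By continuity and (F3), $\operatorname{Gr}(\mathcal J_\omega,E\{h\varphi(b_\omega)\})=0$ for every $\omega$.

Write $h=\gamma^Tf+\frac12(f^T\Gamma f-\operatorname{tr}\Gamma)+h'$, where $h'$ has Hermite components of degree at least three. Here $\Gamma$ is symmetric and square summable, and the quadratic term is understood as an $L^2$ limit when $r=\infty$. At this stage $\gamma$ and $\Gamma$ may depend on $x$. Integration by parts gives

$$E\{(h-h')\varphi(b_\omega)\}=\mathcal J_\omega[Z\Lambda\gamma,\Lambda\Gamma\Lambda^T].\tag{3}$$

So the Gram determinant also vanishes with $h'$ in place of $h$.

Suppose $h'\ne0$, and let $N\ge3$ be its lowest degree. Apply (F4) with a suitable $\lambda$, divide the last column by $\varepsilon^N$, and let $\varepsilon\to0$. By (F2), $\partial_1^N\varphi(0)$ lies in the range of $\mathcal J_\omega$ at $\Lambda=\Delta=0$, for every $\alpha$. But $\ell_3$ annihilates that range, and by (F1) it does not annihilate $\partial_1^N\varphi(0)$ for very negative $\alpha$. Hence $h'=0$.

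Comparing (2) and (3), whenever $\omega\in\Omega_0$ and $\mathcal J_\omega$ is injective at $x$,

$$X\dot\beta_\omega=Z\Lambda\gamma,\qquad D_\omega=\Lambda\Gamma\Lambda^T.\tag{4}$$

For any two values $x$ and $x'$, this holds at both for a dense set of $\omega$. Thus $\Lambda\{\Gamma(x)-\Gamma(x')\}\Lambda^T$ vanishes on $\Omega$, and so for all $\Lambda$. Therefore $\Gamma$ does not depend on $x$.

**Step 2: a family of perturbations within the model.** Put $r_{k,a}=E\{R_k1(y_k=a)\mid f\}$, and define

$$T_{k,a}(\dot\theta,\dot\Lambda,\dot\Delta)=E\Big[\big\{\dot\theta^T\partial_\theta+(\dot\Lambda f-\Lambda_k\gamma)^T\nabla+\tfrac12\dot\Delta:\nabla^2\big\}p_k(a\mid b_k)\,\Big|\,f\Big].$$

Suppose that $r_{k,a}=T_{k,a}(\dot\theta_k,\dot\Lambda_k,\dot\Delta_k)$ for all $k$ in a finite set $A$. Integration by parts shows that $E\{R\,1(y_A=a)\}$ is then the derivative of $P(y_A=a)$ in the direction given by the $\dot\theta_k$ and

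$$\dot\Sigma_{kl}=\Lambda_k\Gamma\Lambda_l^T+\dot\Lambda_k\Lambda_l^T+\Lambda_k\dot\Lambda_l^T+1(k=l)\dot\Delta_k.\tag{5}$$

The terms $R_l$ with $l\notin A$ contribute nothing. The mean shift $\Lambda_k\gamma$ produced by $h$ cancels the term $-\Lambda_k\gamma$ in $T_{k,a}$. The same calculation applies when an auxiliary response is appended. Its dotted quantities are zero, and the mean shift $\Lambda\gamma$ of $b_\omega$ is not cancelled.

It therefore suffices to show that every $r_{k,a}$ has this form, with $\dot\theta_k$, $\dot\Lambda_k$ and $\dot\Delta_k$ not depending on $x$.

**Step 3: removing the univariate part.** Fix $k$. Let $(\dot\theta_k,D_k)$ be the direction of the univariate score $E(R\mid y_k)$, which is unique by (C2). Put

$$\rho_a=r_{k,a}-T_{k,a}(\dot\theta_k,0,D_k-\Lambda_k\Gamma\Lambda_k^T).$$

By Step 2, $E\rho_a=0$.

Take $\omega\in\Omega_0$ with $\mathcal J_\omega$ injective. The bivariate score for $(y_k,y_\omega)$ has components $(\dot\theta_k,D_k)$ for response $k$, components satisfying (4) for $y_\omega$, and some cross-covariance component $D_{k\omega}$. Subtracting the derivative computed in Step 2 leaves

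$$E\{\rho_a\varphi_J(b_\omega)\}=\mathcal K_\omega[D_{k\omega}-\Lambda_k\Gamma\Lambda^T]_{a,J}.\tag{6}$$

Such $\omega$ are dense in $\Omega$. By (F2) and (F3), the left side of (6) lies in the range of $\mathcal K_\omega$ for every $\omega$.

**Step 4: the remainder is a change of loadings.** Let $\mu_a=E\nabla p_k(a\mid b_k)$. At $\Lambda=\Delta=0$ we have $\mathcal K_\omega[D]_{a,J}=\mu_a^TD\nabla\varphi_J(0)$. Apply (F4) with $N=1$ and pass to the limit in the Gram determinant. For every $\lambda$, there is a $D$ such that

$$\lambda^TE(\rho_af)\,\partial_1\varphi_J(0)=\mu_a^TD\nabla\varphi_J(0)\quad\text{for all }a,J.$$

Taking $J=\{1\}$ shows that $(\lambda^TE(\rho_af))_a$ lies in the range of $u\mapsto(\mu_a^Tu)_a$. Hence $E(\rho_af)=\dot\Lambda^T\mu_a$ for some square summable $\dot\Lambda=\dot\Lambda(x)$. Define

$$\delta_a=E\big[\{(\dot\Lambda f)^T\nabla-\dot\Lambda\Lambda_k^T:\nabla^2\}p_k(a\mid b_k)\mid f\big].$$

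Integration by parts in the factor $\dot\Lambda f$ gives

$$E\delta_a=0,\qquad E(\delta_af)=\dot\Lambda^T\mu_a,\qquad E\{\delta_a\varphi_J(b_\omega)\}=\mathcal K_\omega[\dot\Lambda\Lambda^T]_{a,J}.\tag{7}$$

Thus $\rho_a'=\rho_a-\delta_a$ has Hermite components of degree at least two. Moreover, $(E\{\rho_a'\varphi_J(b_\omega)\})_{a,J}$ is still in the range of $\mathcal K_\omega$ for every $\omega$.

Suppose some $\rho_a'$ is nonzero, and let $N\ge2$ be the lowest degree that occurs. By (F4), for every $\lambda$ and $\alpha$ there is a $D$ with

$$E\{\rho_a'(\lambda^Tf)^N\}\,\partial_1^N\varphi_J(0)=\mu_a^TD\nabla\varphi_J(0)\quad\text{for all }a,J.$$

Apply $\ell_2$ in the index $J$, with $\alpha$ very negative. By (F1), $E\{\rho_a'(\lambda^Tf)^N\}=0$ for all $a$ and $\lambda$, which is a contradiction. So $\rho_a=\delta_a$.

Now (6), (7) and the injectivity of $\mathcal K_\omega$ give $\dot\Lambda(x)\Lambda^T=D_{k\omega}-\Lambda_k\Gamma\Lambda^T$. The right side does not depend on $x$. As in Step 1, it follows that $\dot\Lambda$ does not depend on $x$. We have shown that

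$$r_{k,a}=T_{k,a}\big(\dot\theta_k,\ \dot\Lambda,\ D_k-\Lambda_k\Gamma\Lambda_k^T-\dot\Lambda\Lambda_k^T-\Lambda_k\dot\Lambda^T\big),$$

and Step 2 completes the proof. ∎

**Remark.** About an observed response, the proof uses only that it has finitely many cells with smooth probabilities, nonsingular information, an injective $\mathcal K_\omega$, and a specific part independent of the others. These properties persist when two responses are merged into one, with their random effects stacked. Lemma 1 therefore also holds after such a merger. For the merged response, $\dot\Delta$ is a general symmetric $2d\times2d$ matrix.

### S3 Proof of Theorem 1

**Positivity.** Choose a direction with $c^T\dot\Psi=1$ that involves only finitely many responses. Realize its covariance component as a perturbation of the joint covariance of their specific parts. The corresponding score when $f$ and these specific parts are observed has a finite variance $C$, which does not depend on $K$. The observed score is its conditional expectation, so $V(K)\ge1/C$.

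By (1), it now suffices to find influence functions $g_K$ of the stated order with $\|g_K-\psi_K\|\to0$. This property is linear in $\tau$, so we may take $\tau$ to be a single parameter. First let it belong to $(\theta_k,\Sigma_{kk})$, and let $\psi$ be its efficient influence function in the univariate model.

**Control variates.** For a pair $(l,l')$, let $\mathcal G_{ll'}$ be the space of square integrable functions of $(y_l,y_{l'},x)$ that have mean zero given $x$ and are orthogonal to the bivariate scores. Such functions are orthogonal to all scores of the full model. Subtracting a finite sum of them from $\psi$ therefore gives an influence function of order two.

Define $\mathcal G_{l\omega}$ in the same way. Its bounded elements are dense, because scores are bounded. Let $\mathcal C$ be the closed span of

$$E(G\mid y_l,f,x),\qquad l\ge1,\quad \omega\in\Omega,\quad G\in\mathcal G_{l\omega}\text{ bounded}.$$

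Every element of $\mathcal C$ is an $L^2$ limit of finite sums of observed control variates. To prove this, take $G$ as above and use (C4) to choose distinct $l_i\ne l$ whose types converge to $\omega$. Let $G_i$ be the projection onto $\mathcal G_{ll_i}$ of the function $G$ evaluated at $(y_l,y_{l_i},x)$. The limiting information is nonsingular by (F2), so $G_i\to G$ uniformly as functions of the cell and $x$.

Given $(y_l,f,x)$, the variables $G_i$ are independent and bounded. Their conditional means converge in $L^2$ to $E(G\mid y_l,f,x)$. Their averages therefore converge to the same limit, as claimed.

Let $R$ be $\psi$ minus its projection onto $\mathcal C$. We have proved that

$$\lim_KV_2(K)\le\|R\|^2.\tag{8}$$

**The matching lower bound.** The functions of the form specified in Lemma 1 make up a closed subspace, since their summands are orthogonal. This subspace contains $\psi$ and $\mathcal C$, and hence $R$. For bounded $G\in\mathcal G_{l\omega}$, conditional independence gives

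$$E(RG)=E\{R\,E(G\mid y_l,f,x)\}=0.$$

So $E(R\mid y_l,y_\omega,x)$ is a bivariate score. By Lemma 1, $S_K=E(R\mid y_1,\dots,y_K,x)$ is a score of the full model. Every influence function $g$ therefore satisfies

$$E(gR)=E(gS_K)=E(\psi S_K)=E(\psi R)=\|R\|^2.$$

Hence $V(K)\ge\|R\|^2$. Together with (8), this proves (a), with $V_\infty=\|R\|^2$ and $\psi_K\to R$.

For an entry of $\Sigma_{kl}$ with $k\ne l$, merge responses $k$ and $l$ and repeat the argument using the Remark. The control variates then involve at most three responses, which proves (b). ∎

### S4 Proof of Theorem 2

**Uniform expansions.** By (C1) and (C5), all cell probabilities are bounded below. The bivariate log-likelihoods and their first three derivatives are uniformly bounded on $\mathcal P$. Hoeffding's inequality, a finite covering of $\mathcal P$ and a union bound give uniform convergence of all the bivariate log-likelihoods. Identifiability and compactness then give uniform consistency of the fits.

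A Taylor expansion, with another union bound, shows that in either half

$$\max_{l,l'}|\tilde\Psi_{ll'}-\Psi_{ll'}|=O_p\{(L_n/n)^{1/2}\},\qquad \max_{l,l'}|\tilde\Psi_{ll'}-\Psi_{ll'}-\mathcal I_{ll'}^{-1}\bar s_{ll'}|=O_p(L_n/n),$$

where $\bar s_{ll'}$ is the mean score. Expanding the residuals in the same way gives, uniformly over $\|w\|_1\le B_n$,

$$\tilde\tau_t-w^T\bar{\mathbf U}_t-\tau=\mathbb P_t(\bar\psi-w^T\mathbf G)+O_p(B_nL_n/n).\tag{9}$$

Here $\mathbb P_t$ is the average over half $t$. The remainder is $o_p(n^{-1/2})$.

The variables $\bar\psi$ and $\mathbf G$ are bounded entrywise. Their plug-in estimates and empirical second moments have entrywise error $O_p\{(L_n/n)^{1/2}\}$. The criterion in Definition 1 therefore differs from $v(w)=\|\bar\psi-w^T\mathbf G\|^2$ by $O_p\{B_n^2(L_n/n)^{1/2}\}=o_p(1)$, uniformly on the ball.

**Part (a).** Let $w_n$ minimize $v$ on the ball, and put $v_n=v(w_n)\le v(0)$. Since $\bar\psi-w_n^T\mathbf G$ is an influence function, $v_n\ge V(K)$. This is bounded away from zero, because the information for $\tau$ when the random effects are observed is finite and does not depend on $K$.

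We have $\hat v-v_n=o_p(1)$ and, by convexity,

$$\|(\hat w_t-w_n)^T\mathbf G\|^2\le v(\hat w_t)-v_n=o_p(1),$$

where the norm treats $\hat w_t$ as fixed. Each $\hat w_t$ is independent of the half to which it is applied. By Chebyshev's inequality, it can be replaced by $w_n$ in (9) at a cost of $o_p(n^{-1/2})$. The resulting summands are bounded by $CB_n=o(n^{1/2})$, so the Lindeberg theorem applies.

**Part (b).** Since $v_n\ge V(K)\ge V_\infty$, only an upper bound is needed. Fix $\varepsilon>0$. By Section S3, there is a finite sum $H$ of observed control variates with $\|\psi-H\|\le V_\infty^{1/2}+\varepsilon$.

The entries of $\mathbf G$ are the projections onto $\mathcal G_{ll'}$ of the functions $\chi_j(x)1(y_l=a,y_{l'}=a')$. So $H$ is within $\varepsilon$ of a fixed finite combination of them.

Also, $\bar\psi-\psi$ is an average over $l$ of elements of $\mathcal G_{kl}$, namely the differences between the bivariate and univariate influence functions. By (C2) and (C5), these differences form a relatively compact family in $L^2$ when viewed as functions of the cell and $x$. Their average is therefore within $\varepsilon$ of a combination of entries of $\mathbf G$ whose $\ell_1$ norm and largest index $j$ are bounded in $K$.

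For large $n$ the sum of the two combinations is feasible. Thus $v_n^{1/2}\le V_\infty^{1/2}+3\varepsilon$.

**Part (c).** The saturated estimates have uniform error $O_p\{(L_n/n)^{1/2}\}$. The threshold is of larger order and tends to zero, so selection is correct with probability tending to one. On that event the estimator equals the one computed in the oracle model. ∎

### S5 Proof of Theorem 3

**The conditions.** Let $p(s)=EF(s+b)$ for a centered normal $b$. Since $F'=F(1-F)$, the probabilities of a success, and of a success followed by a failure, are $p$ and $p'$. Their Jacobian in the intercept and variance, at intercept zero, is diagonal with entries $p'(0)$ and $p'''(0)/2$. Both are nonzero, because $p'$ has a positive Fourier transform. This gives (C2) in both examples, for a sufficiently small box. The other conditions are immediate.

**Part (a).** Let $u_l$ be the score for $\alpha_1$ in the pair $(1,l)$, and let $u_0=E(u_l\mid y_1)$ be the univariate score. The treatment score is $tu_l$, which is orthogonal to all other scores. The bivariate estimate thus has influence function $tu_l/\|u_l\|^2$. Maximum pairwise likelihood corresponds to averaging these with weights proportional to $\|u_l\|^2$.

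Projecting any nonnegative average onto functions of $(y_1,t)$ shows that its variance is at least $\|u_0\|^2/\max_l\|u_l\|^4$. Now

$$\|u_l\|^2\le\frac1{\operatorname{Var}(b_1\mid b_l)}\le\frac C{\sigma^2},\qquad \|u_0\|^2\ge4\{EF'(b_1)\}^2\ge\frac c{\sigma^2}.$$

The first inequality compares with observing $(b_1,b_l)$, and the second with observing one binary outcome. This gives the bound $c_2\sigma^2$.

The factor $f$ is a function of $(y_l)_{l\ge2}$, by the law of large numbers along a convergent sequence of types. By martingale convergence, the full score for $\alpha_1$ tends to $u(y_1,\sigma f)$. Here $u(a,s)$ is the derivative in $s$ of the log probability of $a$ when the random intercept is $s+\xi_1$. Hence $\psi_K\to V_\infty\,t\,u(y_1,\sigma f)$. With $p(s)=EF(s+\xi_1)$,

$$V_\infty^{-1}=\|u(y_1,\sigma f)\|^2\ge4E\{p'(\sigma f)^2\}\ge c/\sigma .$$

**Part (b).** Put $\delta(s)=u(111,s)-u(000,s)$. Then

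$$\delta(s)=3-3\big[E\{F(s+\xi_1)\mid111\}-E\{F(s+\xi_1)\mid000\}\big].$$

This lies in $(0,3)$ and tends to $3$ as $s\to\infty$, so it is not constant.

For a function $g$ of order one, the difference of $E(g\mid y_1,f,t)$ between $y_1=111$ and $y_1=000$ does not depend on $f$. This property is preserved under $L^2$ limits, and $\lim\psi_K$ does not have it. By (1), order one is not efficient for the treatment coefficient.

For $\Sigma_{12}$, Section S3 gives $\psi_K\to R$, where $R$ has the form found in Section S2 with responses 1 and 2 merged. Thus $E(R\mid y_1,y_2,f,t)$ is a sum of terms involving at most one of $y_1$ and $y_2$, together with $\dot\Delta_{12}u^{(1)}u^{(2)}$. Here $u^{(k)}$ is the intercept score of response $k$ given $f$.

The product $u^{(1)}u^{(2)}$ is the score for $\Sigma_{12}$ when $f$ is observed, so $E(Ru^{(1)}u^{(2)})=1$. It is orthogonal to the other terms, so $\dot\Delta_{12}\ne0$. The double difference of $E(R\mid y_1,y_2,f,t)$ between the cells $111$ and $000$ is then a nonzero multiple of a product of two functions like $\delta$. That product is below $9$ and tends to $9$ as $f\to\infty$, so it depends on $f$. For functions of order two, and their limits, the double difference does not depend on $f$. By (1), order two is not efficient.

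**Part (c).** By (1), $\psi_K$ converges in $L^2$ to some $\psi_*$. Put $h=E(\psi_*\mid f)$, and let $P(f)$ be the vector of cell probabilities of one response given $f$.

Suppose order $q$ were efficient. Then $\psi_*$ would be a limit of functions of order $q$. Their conditional means given $f$ lie in the finite-dimensional space of polynomials of degree at most $q$ in $P(f)$. So $h$ would be bounded.

For each finite set $A$, $E(\psi_*\mid y_A)$ is a limit of scores and hence a score. Moving $A$ to infinity, and using conditional independence given $f$, shows that $E(h\mid y_A)$ is a score too. Its direction is unique. By symmetry it has the form $\dot\alpha_k=\gamma$ and $\dot\Sigma_{kl}=\Gamma+\kappa1(k=l)$, with the same constants for every $A$.

Put $h'=h-\gamma f-\Gamma(f^2-1)/2$. Monomials in $P(f)$ are conditional probabilities of finite margins. Therefore

$$E\{h'\Phi(P(f))\}=\kappa\,E\{\nabla\Phi(P(f))^T\partial_\Delta P(f)\}\tag{10}$$

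for every polynomial $\Phi$, and by approximation for every continuously differentiable $\Phi$.

With $p(s)=EF(s+\xi_1)$, two linear functions of $P(f)$ are $v_1=p(f)$ and $v_2=p'(f)$. Their derivatives in $\Delta$ are $p''/2$ and $p'''/2$. Take

$$\Phi=\zeta(v_1)\{v_2-p'(p^{-1}(v_1))\},$$

where $\zeta$ is smooth with compact support in $(0,1)$. The left side of (10) is zero, and the right side is $\frac\kappa2E\{\zeta(p)\,p'\,(\log p')''\}$. Since $p'$ is integrable, $\log p'$ is not affine. A suitable choice of $\zeta$ therefore forces $\kappa=0$.

Then $h'$ is orthogonal to all polynomials in the bounded, strictly increasing function $p(f)$, so $h'=0$. Thus $h$ is a centered polynomial in $f$, and boundedness gives $h=0$. However, $E(f\mid y_1,\dots,y_K)$ is the score for a common shift of the intercepts. Hence $E(hf)=\lim_KE(\psi_Kf)=1$, a contradiction. ∎
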